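\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\ec}{\mathsf{c}}
\newcommand{\ee}{\mathsf{e}}

\begin{document}
\title{Adaptive Federated Bilevel Optimization\\ at the Rate of the Best Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known complexity bounds for stochastic federated bilevel optimization contain high powers of the Euclidean condition number $\kappa_0$ of the lower-level problem. Adaptive matrices are meant to repair bad conditioning, but the existing analysis shows no gain from them. We give an algorithm, GeoFBiO, that attains the rate of the best linear change of the lower-level variable without knowing it. Suppose that the standard assumptions hold with condition number $\kappa$ in some unknown coordinates. To leading order, GeoFBiO finds an $\epsilon$-stationary point with $O(\kappa^{13/2}\epsilon^{-3}/M)$ oracle calls on each of $M$ clients and $O(\kappa^{7/2}\epsilon^{-2})$ communication rounds. The number $\kappa_0$ can be arbitrarily larger than $\kappa$ and affects only a lower-order amount of local work. Messages are vectors, the bounds are dimension-free, and no separate heterogeneity assumption is made. A variant that knows no problem constant has the same leading terms with high probability. For quadratic lower levels, we show that the leading round bound is optimal among zero-respecting algorithms and cannot be reached without local computation.
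\end{abstract}

\section{Introduction}
In federated bilevel optimization, a server and $M$ clients cooperate to solve
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\ &F(x):=f(x,y^*(x)), & f(x,y)&=\frac1M\sum_{m=1}^M\E f^m(x,y;\xi^m), &&\text{(Upper-Level)}\\
\text{s.t. }&y^*(x)=\arg\min_{y\in\R^p}g(x,y), & g(x,y)&=\frac1M\sum_{m=1}^M\E g^m(x,y;\zeta^m). &&\text{(Lower-Level)}\nonumber
\end{align}
Here $f$ may be nonconvex, $g$ is strongly convex in $y$, and each client has its own data distribution. Distributed meta learning and federated data cleaning have this form. The goal is a point with $\|\nabla F(x)\|\le\epsilon$.

Huang \cite{huang} proposed AdaFBiO, which rescales its updates by adaptive matrices. Theorem 1 of that paper states a complexity of $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ rounds. The matrices enter that theorem only through bounds on their eigenvalues, so it gives them no advantage over the identity. Later results make the dependence on the lower-level condition number $\kappa_0$ explicit, and this dependence is severe (Table \ref{tab}).

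Bad conditioning may come only from the choice of coordinates. Take a problem whose constants are all of order one, and replace $y$ by $Qy$ in both levels, where $Q$ is unknown and has singular values ranging from $\kappa_0^{-1/2}$ to $1$. The function $F$ does not change. Yet the sample bounds in Table \ref{tab} with explicit exponents grow by a factor $\kappa_0^7$ or more. A user who knew $Q$ would avoid this loss by preconditioning. This suggests the following question.
\begin{tcolorbox}
\textbf{Can a federated algorithm that exchanges only vectors match the best lower-level preconditioner, in both samples and rounds, without knowing it?}
\end{tcolorbox}

\begin{table}[t]
\centering
\caption{Leading terms for finding an $\epsilon$-stationary point, with all constants except the strong convexity modulus of order one. $\kappa_0$ is the condition number in the given coordinates. In the last row, $\kappa$ and the other constants may be measured in \emph{any} linear coordinates for $y$; the given coordinates yield $\kappa=\kappa_0$. For single-machine methods we list iterations in place of rounds. On AdaFBiO see also Remark \ref{rem:bias}.}\label{tab}
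\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Setting}&\textbf{Samples per client}&\textbf{Rounds}\\\hline
AdaFBiO \cite{huang}&federated&$\tilde O(\poly(\kappa_0)\epsilon^{-3})$&$\tilde O(\poly(\kappa_0)\epsilon^{-2})$\\
SimFBO \cite{simfbo}&federated&$O(\poly(\kappa_0)\epsilon^{-4}/M)$&$O(\poly(\kappa_0)\epsilon^{-2})$\\
FedBiOAcc \cite{li}&federated&$O(\kappa_0^{8}\epsilon^{-3}/M)$&$O(\kappa_0^{19/3}\epsilon^{-2})$\\
FD-SPABA \cite{ying}&one machine, warm start&$O(\kappa_0^{7}\epsilon^{-3})$&$O(\kappa_0^{4}\epsilon^{-2})$\\
Chen et al.\ \cite{cjz}&one machine, no noise&--&$\tilde O(\kappa_0^{7/2}\epsilon^{-2})$\\\hline
GeoFBiO (this paper)&federated&$O(\kappa^{13/2}\epsilon^{-3}/M)$&$O(\kappa^{7/2}\epsilon^{-2})$\\\hline
\end{tabular}}
\end{table}

We show that it can. Our contributions are as follows.
\begin{itemize}
\item[(1)] We propose GeoFBiO, whose adaptive matrix is built from one sample Hessian of one random client. Its leading complexity terms involve only the constants of the unknown coordinates (Theorem \ref{th:main}). In the example above they are $O(\epsilon^{-3}/M)$ and $O(\epsilon^{-2})$, whatever $Q$ is. Even in the given coordinates they improve on the federated bounds in Table \ref{tab}.
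\item[(2)] We remove all knowledge of the problem constants. One algorithm then competes with all preconditioners at once, with high probability and a constant-factor loss in the leading terms (Theorem \ref{th:free}).
\item[(3)] We prove a lower bound that separates the roles of the two condition numbers: $\kappa$ forces communication, and $\kappa_0$ forces sequential oracle calls (Theorem \ref{th:lower}).
\end{itemize}

\section{Related Works}
We review three lines of work and indicate what we take from each.

\subsection{Federated Learning Algorithms}
DANE \cite{dane}, DiSCO \cite{disco} and GIANT \cite{giant} precondition a distributed convex problem with local curvature, and our inner solver follows this idea. Their speedups come from closeness of the local and global Hessians. We use a one-sided bound and unbiasedness instead, so one sample is enough. The solver combines accelerated stochastic approximation \cite{lan} with the SVRG estimator \cite{svrg}, in the spirit of \cite{katyusha}. Our lower bound uses the splitting of a chain between clients from \cite{as} and the algorithm class of \cite{patel}.

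\subsection{Bilevel Optimization Algorithms}
FedNest \cite{fednest}, FedBiOAcc \cite{li} and SimFBO \cite{simfbo} treat Problem \eqref{eq:problem} with heterogeneous data. Like \cite{soba,li,simfbo}, we keep a third variable for the linear system in the hypergradient. The closest single-machine analysis is that of Ying, Wu and Liao \cite{ying}. They also measure lower-level errors by function gaps, and obtain $O(\kappa_0^7\epsilon^{-3})$ samples. They need strong convexity only on average, whereas we assume it for each sample, as \cite{huang} does. Chen, Ji and Zhang \cite{cjz} prove a deterministic lower bound $\Omega(\kappa_0^{5/2}\epsilon^{-2})$ by nesting a quadratic chain in a nonconvex one, and we adapt this nesting. The bounds of these papers are stated in the given coordinates.

\subsection{Adaptive Gradient Algorithms}
Methods that compete with an optimal preconditioner are studied for deterministic convex minimization in \cite{kunstner,gao}. Tuning-free bilevel methods appear in \cite{tfbo,zhai}. The stochastic method of \cite{gong} adapts to the noise level at the rate $\tilde O(\epsilon^{-4})$, given the lower-level constants. For single-level nonconvex problems, grid search followed by validation matches tuned SGD up to logarithmic factors \cite{attia,khaled}; see also \cite{zhao}. The validation idea goes back to \cite{gl}. We schedule such a search by a rule resembling lazy greedy selection \cite{minoux}, which keeps the logarithms out of the leading terms.

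\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_A^2=z^\top Az$, and $\rms(X)=(\E X^2)^{1/2}$. The letters $C,c$ and the symbols $O,\Omega$ involve only absolute constants, unless stated otherwise. For a $\mu$-strongly convex function $\psi$, put
\[
\gap_\psi(y)=\sqrt{2(\psi(y)-\min\psi)/\mu}\ \ge\ \|y-\arg\min\psi\|.
\]

An \emph{oracle call} takes one sample $\omega=(\xi,\zeta)$ of one client and one point $(x,y,v)$. It returns $f^m$, $\nabla f^m$, $\nabla_yg^m$, $\nabla^2_{xy}g^m\,v$ and $\nabla^2_{yy}g^m\,v$ for that sample. Samples may be reused, and every use is counted. In one \emph{round}, each client makes at most $K$ calls, possibly one after another, and exchanges $O(1)$ vectors with the server. A \emph{batch} $S$ of size $n$ consists of $\lceil n/M\rceil$ fresh independent samples per client. A subscript $S$ denotes the batch average, which takes $O(1+n/(MK))$ rounds to evaluate.

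\subsection{Assumptions}
Fix a matrix $B\succ0$, \emph{unknown to the algorithm}. We impose the following conditions on the rescaled functions $f^m(x,B^{-1/2}y;\xi)$ and $g^m(x,B^{-1/2}y;\zeta)$, for which we keep the names $f^m$ and $g^m$. Rescaling does not change $F$.

\begin{assumption}\label{a1}
Every sample satisfies $\mu I\preceq\nabla^2_{yy}g^m(x,y;\zeta)\preceq L_gI$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
For every sample, and with respect to $\|x-x'\|+\|y-y'\|$, the maps $\nabla_xf^m,\nabla_yf^m$ are $L_f$-Lipschitz, $\nabla_yg^m$ is $L_g$-Lipschitz, and $\nabla^2_{xy}g^m,\nabla^2_{yy}g^m$ are $L_h$-Lipschitz, where $L_f>0$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\nabla_yf(x,y)\|\le C_f$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{a4}
Each of the five sample derivatives in Assumption \ref{a2} is unbiased for the corresponding derivative of its client's expected function, with mean squared error at most $\sigma^2$.
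\end{assumption}
\begin{assumption}\label{a5}
The initial point satisfies $F(x_1)-\inf F\le\Delta$ and $\|y_1-y^*(x_1)\|\le\Delta_y$.
\end{assumption}

For $B=I$ these follow from Assumptions 1--4 and 8 of \cite{huang}. We do not use its Assumptions 5--7, the last of which bounds heterogeneity. Define
\[
\kappa=\frac{L_g}\mu,\qquad V=\frac{C_f}\mu,\qquad \Lambda=L_f+L_hV,\qquad L=\kappa^2\Lambda,\qquad \bar\sigma=\kappa\sigma\Big(1+V+\frac\Lambda\mu\Big).
\]
About the \emph{given} coordinates we use only that the sample Hessians $\nabla^2_{yy}g^m$ have their spectra in an interval $[\mu_0,\ell_0]$ with $\mu_0>0$. Such an interval exists by Assumption \ref{a1}. Put $\kappa_0=\ell_0/\mu_0$.

\subsection{Distributed Bilevel Optimization}
Write $H=\nabla^2_{yy}g$, $J=\nabla^2_{xy}g$ and $v^*(x,y)=H^{-1}\nabla_yf$. In the rescaled coordinates, $\|J\|\le L_g$, $\|v^*\|\le V$ and $\|v^*\|_H^2\le\mu V^2$. For $w=(x,y,v)$, define $G=(G^x,G^y,G^v)$ by
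\[
G^x(w)=\nabla_xf-Jv,\qquad G^y(w)=\nabla_yg,\qquad G^v(w)=Hv-\nabla_yf.
\]
The batch version $G_S$ is unbiased. For every $v$,
\begin{equation}\label{eq:id}
\hat\nabla f(x,y):=\nabla_xf-JH^{-1}\nabla_yf=G^x(w)+JH^{-1}G^v(w),
\end{equation}
and implicit differentiation gives $\nabla F(x)=\hat\nabla f(x,y^*(x))$. We measure the errors in $y$ and $v$ by
\[
\ea(w)=\kappa\Lambda\,\gap_{g(x,\cdot)}(y),\qquad \ec(w)=\kappa\sqrt\mu\,\|v-v^*(x,y)\|_{H(x,y)}.
\]
Note that $\ec$ is $L_g$ times the gap of the quadratic $\frac12v^\top Hv-\langle\nabla_yf,v\rangle$. The next two lemmas, like all our results, are proved in the Appendix.

\begin{lemma}\label{lem:gap}
If $\psi,\psi'$ are $\mu$-strongly convex and $\psi'-\psi$ is $\tau$-Lipschitz, then $|\gap_{\psi'}(y)-\gap_\psi(y)|\le\tau/\mu$.
\end{lemma}

\begin{lemma}\label{lem:basic}
The gradient $\nabla F$ is $4L$-Lipschitz. In the rescaled coordinates, if $\|v\|\le4V$, then
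\begin{align}
\|G^x(w)-\nabla F(x)\|&\le2\ea(w)+\ec(w),\label{eq:b1}\\
\ea(x',y,v)&\le\ea(w)+L\|x'-x\|,\label{eq:b2}\\
\ec(x',y',v)&\le\ec(w)+4\kappa\Lambda(\|x'-x\|+\|y'-y\|).\label{eq:b3}
\end{align}
\end{lemma}

\begin{remark}\label{rem:bias}
AdaFBiO averages hypergradients that the clients form from their own functions. Such an average is biased in general \cite{li}, even under bounded heterogeneity. Take two clients with $f^\pm=x^2/2\pm y$ and $g^\pm=y^2/2\mp y\sin x$. Both local hypergradients equal $x+\cos x$, whereas $\nabla F(x)=x$. The proof of Lemma 5 of \cite{huang} identifies these two quantities. We therefore use a different algorithm and rely on no result of that paper.
\end{remark}

\section{Geometry-Adaptive Federated Bilevel Optimization Algorithm}
We first describe the adaptive matrix. Given $\ell>0$ and an integer $j\ge2$, let $\pi$ be the Chebyshev polynomial of degree $j$ for the interval $[\ell/j^2,\ell]$, normalized by $\pi(0)=1$. On this interval $|\pi|\le2(\frac{j-1}{j+1})^j<\frac13$. Hence the polynomial $\mathcal P(t)=\frac34(1-\pi(t))/t$ satisfies $\frac12\le t\mathcal P(t)\le1$ there. For a sample Hessian $H_\omega$ in the given coordinates, set $D^{-1}=\mathcal P(H_\omega)$. If $[\mu_0,\ell_0]\subseteq[\ell/j^2,\ell]$, then
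\begin{equation}\label{eq:D}
H_\omega\preceq D\preceq2H_\omega .
\end{equation}
The matrix is never formed. The client that holds $\omega$ applies $D^{-1}$ to a vector with at most $j$ oracle calls.

Algorithm \ref{alg:solve} uses this matrix. It receives sample functions $\psi^m(\cdot;\omega)$ with overall mean $\psi$, a point $\tilde y$, and an estimate $u$ of $\nabla\psi(\tilde y)$. It approximately minimizes
\[
\psi_u(y)=\psi(y)+\langle u-\nabla\psi(\tilde y),y\rangle .
\]

\begin{algorithm}[ht]
\caption{$\mathrm{Solve}(\psi,\tilde y,u,\beta)$, with parameters $k,\lambda,\ell,j$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Pick a uniformly random client $m$ and a fresh sample $\omega$. Set $D^{-1}=\mathcal P(\nabla^2\psi^m(\tilde y;\omega))$.
\STATE Set $\nu=|\langle u,D^{-1}u\rangle|^{1/2}$, $\ \bar k=\min\{k^2,\lceil k\sqrt{1+\beta\nu}\,\rceil\}$ and $y_0=z_0=\tilde y$.
\FOR{$i=1,\dots,\bar k$}
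\STATE Set $\alpha_i=2/(i+1)$ and $s_i=(1-\alpha_i)y_{i-1}+\alpha_iz_{i-1}$. Draw a batch $S$ of size $\bar k$.
\STATE $z_i=z_{i-1}-\lambda i\,D^{-1}\big(u+\nabla\psi_S(s_i)-\nabla\psi_S(\tilde y)\big)$, $\quad y_i=(1-\alpha_i)y_{i-1}+\alpha_iz_i$.
\ENDFOR
\STATE \textbf{Output:} $y_{\bar k}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} keeps a state $w$ and an estimate $u=(u^x,u^y,u^v)$ of $G(w)$. It uses the recursive estimator and normalized steps of SPIDER \cite{spider}, through two operations.
\begin{itemize}
\item $\mathrm{Refresh}$ sets $u=G_S(w)$ with a batch of size $qb$.
\item $\mathrm{Move}(w')$ adds $G_S(w')-G_S(w)$ to $u$, with a batch of size $b$, and then sets $w=w'$. During the warm-up ($t\le0$) it sets $w=w'$ and calls $\mathrm{Refresh}$ instead.
\end{itemize}
The variable $v$ must stay bounded in the unknown norm, so we cannot project it onto a ball. Line 7 tests a sampled quadratic form instead, which does not depend on the coordinates.

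\begin{algorithm}[ht]
\caption{GeoFBiO, with parameters $T,W,q,b,\eta,\theta,\beta,k,\lambda,\ell,j$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $w=(x,y,v)=(x_1,y_1,0)$ and Refresh.
\FOR{$t=1-W,\dots,T$}
\STATE If $t\ge1$ and $q$ divides $t-1$, Refresh.
\STATE If $t\ge1$, set $x_{t+1}=x_t-\eta u^x/\|u^x\|$, with $0/0=0$, and $\mathrm{Move}(x_{t+1},y,v)$.
\STATE $y'=\mathrm{Solve}(g(x,\cdot),y,u^y,\beta)$. $\ \mathrm{Move}(x,y',v)$.
\STATE $v'=\mathrm{Solve}(\psi,v,u^v,0)$, where $\psi^m(z;\omega)=\frac12z^\top\nabla^2_{yy}g^m(x,y;\zeta)z-\langle\nabla_yf^m(x,y;\xi),z\rangle$.
\STATE Draw a batch $S$ of size $b$. If $\langle v',H_S(x,y)v'\rangle>\theta$, reset $v'=0$.
\STATE $\mathrm{Move}(x,y,v')$.
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x_1,\dots,x_T$, and the last point $x_{T+1}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Fix $0<\epsilon\le C_f$ and a number $\iota\ge\log(2+(\kappa C_f+L\Delta_y)/\epsilon)$. Let $C_1$ be a large absolute constant and $q_*=1+\bar\sigma/(\sqrt\kappa\,\epsilon)$. The nominal parameters are
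\begin{gather*}
\eta=\frac{\epsilon}{600L},\qquad\lambda=\frac1{200\kappa},\qquad\theta=8\mu V^2,\qquad\beta=\frac{\sqrt{2L_g}\,\Lambda}{\mu C_f},\qquad\ell=\ell_0,\\
j=2\sqrt{\kappa_0},\qquad k=100\sqrt\kappa,\qquad W=C_1\iota,\qquad q=q_*,\qquad b=C_1\kappa(q_*+\iota).
\end{gather*}
Parameters are \emph{admissible} if each lies between its nominal value and twice that value, and $j,k,W,q,b$ are integers. They are scalars, and the matrix $B$ is not needed to set them. Costs are expressed through
\[
\chi=1+\frac{\sqrt{\kappa_0}}K,\qquad r_1=\sqrt\kappa\,\chi+\frac{\sqrt\kappa\,\bar\sigma/\epsilon+\kappa\iota}{MK},\qquad r_0=\kappa^2\chi+\frac{\bar\sigma^2}{MK\epsilon^2}.
\]

\begin{lemma}\label{lem:solve}
Under Assumptions \ref{a1} and \ref{a2}, with admissible $k,\lambda,\beta,\ell,j$, each of the two calls of Solve in Algorithm \ref{alg:main} satisfies, for any input $(\tilde y,u)$,
\[
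\E\,\gap_{\psi_u}(y_{\bar k})^2\le\tfrac14\gap_{\psi_u}(\tilde y)^2\qquad\text{and}\qquad \nu\le\sqrt{L_g}\,\gap_{\psi_u}(\tilde y).
\]
\end{lemma}

The condition number of $H$ relative to $D$ can be of order $\kappa^2$, which would suggest $\kappa$ accelerated steps. Order $\sqrt\kappa$ is enough because acceleration needs only the smoothness bound $H\preceq\kappa D$ in every direction. The reverse comparison is needed only along the initial error, and there it holds in expectation because $\E D\preceq2H$.

\begin{lemma}\label{lem:run}
Under Assumptions \ref{a1}--\ref{a5}, run Algorithm \ref{alg:main} with admissible parameters and any $T\ge1$. There is a random variable $\Xi\ge0$ with $\E\,\Xi\le0.96\,\epsilon$ such that
\[
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|\le\frac{F(x_1)-F(x_{T+1})}{T\eta}+\Xi .
\]
The expected number of rounds is $O(r_1T+\iota^2r_0)$.
\end{lemma}

\subsection{Convergence Analysis of GeoFBiO}
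\begin{theorem}\label{th:main}
Let Assumptions \ref{a1}--\ref{a5} hold for some $B\succ0$, and let $0<\epsilon\le C_f$. For all $M,K\ge1$, Algorithm \ref{alg:main} with admissible parameters and $T=\lceil25\Delta/(\eta\epsilon)\rceil$ satisfies $\E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of rounds is
\[
O\left(\Big(1+\frac{\sqrt{\kappa_0}}K\Big)\frac{\sqrt\kappa\,L\Delta}{\epsilon^2}+\frac{\sqrt\kappa\,L\bar\sigma\Delta}{MK\epsilon^3}+\frac{\iota\kappa L\Delta}{MK\epsilon^2}+\iota^2r_0\right).
\]
\end{theorem}

\begin{remark}\label{rem:K}
Take $K=\lceil\sqrt{\kappa_0}+\sqrt\kappa\,\iota+\bar\sigma/(M\epsilon)\rceil$. The expected numbers of rounds and of oracle calls per client become
\[
O\Big(\frac{\sqrt\kappa\,L\Delta}{\epsilon^2}\Big)+\tilde O(\epsilon^{-1})\qquad\text{and}\qquad O\Big(\frac{\sqrt\kappa\,L\bar\sigma\Delta}{M\epsilon^3}\Big)+\tilde O(\epsilon^{-2}).
\]
Here $\tilde O$ hides problem constants and logarithms, and only the last of the four terms depends on $\kappa_0$. If all constants but $\mu$ are of order one, then $L$ and $\bar\sigma$ are $O(\kappa^3)$. This gives the last row of Table \ref{tab}.
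\end{remark}

\subsection{Convergence Analysis of the Parameter-Free Version of GeoFBiO}
The constants of the best coordinates may be hard to guess. The following version takes only $x_1,y_1$, a budget of $R$ rounds and a failure probability $\delta\in(0,1)$. Let $N=MKR$, and let $\mathcal G$ be the set of powers of two in $[N^{-11},N^{11}]$. Let $\Theta\subseteq\mathcal G^{11}$ consist of the parameter settings of Algorithm \ref{alg:main} in which $T,W,q,b,k,j$ are integers and $j\ge2$. Put
\[
h=8\lceil\log(2N/\delta)\rceil+1,\qquad n=2|\Theta|(h+1),\qquad r=\lfloor R/(2n)\rfloor .
\]
Each setting has a list of scores, which starts with $h$ copies of $+\infty$. Its \emph{priority} is the largest value reached by at least half of the entries of the list. Start from $x=x_1$ and perform $n$ trials of the following form.
\begin{enumerate}
\item Run Algorithm \ref{alg:main} from $(x,y_1)$ with a setting of highest priority. Let $\tilde x$ be its random output and $x^+$ its last point. If it has not ended after $r$ rounds, stop it and put $\tilde x=x^+=x$.
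\item Use at most $r$ rounds to compute estimates $\hat g$ of $\|\nabla F(\tilde x)\|$ and $\hat d$ of $F(x)-F(x^+)$. The procedure is given in Appendix \ref{app:free}; it uses stored samples and values of $f^m$.
\item If $\hat d\ge\hat g\|x^+-x\|/24$, \emph{accept}: set $x=x^+$ and append the score $\hat d$ to the list of this setting. Otherwise append $0$.
\end{enumerate}
The output $\hat x$ is the point $\tilde x$ with the smallest $\hat g$.

\begin{theorem}\label{th:free}
Let Assumptions \ref{a1}--\ref{a5} hold for some $B\succ0$, and let $\epsilon\le C_f$. Suppose that $\mu,L_g,L_f,C_f,\Delta,\mu_0,\ell_0,\epsilon\in[1/N,N]$ and $L_h,\sigma,\Delta_y\le N$. If
\[
R\ge C\Big(r_1\frac{L\Delta}{\epsilon^2}+r_0\log^{20}\frac{2N}\delta\Big),
\]
where $r_1$ is evaluated at $\iota=\log N$, then $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
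This algorithm depends on neither $B$ nor $\epsilon$, so the theorem applies with the best $B$ for the instance. The leading terms are those of Theorem \ref{th:main}. The power of the logarithm in the additive term is large, and we have not tried to reduce it.
\end{remark}

\subsection{Lower Bound on the Number of Rounds}
A client \emph{knows} a coordinate if that coordinate was nonzero in a vector returned to this client earlier, or to any client in an earlier round. Coordinates of $y$ and $v$ are identified. An algorithm is \emph{zero-respecting} if every query is supported on coordinates known to the querying client, and the output is supported on coordinates known to some client. When started at the origin, GeoFBiO is zero-respecting, and so is AdaFBiO with diagonal adaptive matrices.

\begin{theorem}\label{th:lower}
Let $M$ be even, $81\le\kappa\le\kappa_0$, $L=\kappa^2L_f$ and $\epsilon^2\le cL\Delta$. There is an instance with Euclidean condition number at most $\kappa_0$ that satisfies Assumptions \ref{a1}--\ref{a5} for some $B$, with $\mu=1$, $L_g=\kappa$, $L_h=\sigma=0$ and finite $C_f$, on which every zero-respecting algorithm needs
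\[
\Omega\left(\Big(\sqrt\kappa+\frac{\sqrt{\kappa_0}}K\Big)\frac{L\Delta}{\epsilon^2}\right)
\]
rounds to output an $\epsilon$-stationary point.
\end{theorem}

\begin{remark}
The first term matches the leading round bound in Remark \ref{rem:K}. The proof counts only sequential calls. A minibatch method, which fixes its queries at the start of each round, therefore needs $\Omega(\sqrt{\kappa_0}L\Delta/\epsilon^2)$ rounds for every $K$. On this class, local computation saves a factor of order $\sqrt{\kappa_0/\kappa}$.
\end{remark}

\section{Conclusion}
An adaptive matrix built from one sample Hessian gives federated bilevel optimization the leading sample and round bounds of the best lower-level preconditioner. Neither the preconditioner nor its constants have to be known. Our lower bound covers quadratic lower levels and zero-respecting algorithms, and we prove no lower bound on the noise term. For $K\ll\sqrt{\kappa_0}$, the noise-free terms of Theorems \ref{th:main} and \ref{th:lower} differ by a factor of up to $\sqrt\kappa$, apart from logarithms.

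\appendix
\section{Appendix}
Passing to the rescaled coordinates multiplies $y$ and $v$ by $B^{1/2}$ and gradients in these variables by $B^{-1/2}$. It replaces $H_\omega$ and $D$ by $B^{-1/2}H_\omega B^{-1/2}$ and $B^{-1/2}DB^{-1/2}$. Every formula in Algorithms \ref{alg:solve} and \ref{alg:main} keeps its form, except the definition of $D$. About $D$ we use only \eqref{eq:D}, which is preserved. \emph{We therefore prove the upper bounds in the rescaled coordinates.}

Let $\bar\E$ denote the average over a uniform client $m$ and its sample. We use two standard facts, valid in any Euclidean norm. First, the variance of the average of a random vector $X$ over a batch of size $n$ is at most $1/n$ times the mean of the clients' variances, and hence at most $\bar\E\|X\|^2/n$. Second, if the sample functions are convex and $\tau$-smooth and $y^\circ$ minimizes $\psi_u$, then in the dual norm
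\begin{equation}\label{eq:coco}
\bar\E\|\nabla\psi^m(y;\omega)-\nabla\psi^m(y^\circ;\omega)\|_*^2\le2\tau\big(\psi_u(y)-\psi_u(y^\circ)\big).
\end{equation}
Indeed, each squared norm is at most $2\tau$ times the Bregman divergence of its sample function, and these divergences average to $\psi_u(y)-\psi_u(y^\circ)$.

\subsection{Proofs of Lemmas \ref{lem:gap} and \ref{lem:basic}}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $y^\circ$ minimize $\psi$ and put $\gamma=\gap_\psi(y)$. For every $z$,
\[
\psi'(y)-\psi'(z)\le\frac\mu2\gamma^2-\frac\mu2\|z-y^\circ\|^2+\tau(\gamma+\|z-y^\circ\|)\le\frac\mu2\Big(\gamma+\frac\tau\mu\Big)^2 .
\]
Maximize over $z$, and then exchange $\psi$ and $\psi'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $\rho=\|x'-x\|+\|y'-y\|$ and $v^*=v^*(x,y)$. With $v=v^*$ fixed, $G^x$ and $G^v$ are $\Lambda$-Lipschitz, and $G^v(x,y,v^*)=0$. So \eqref{eq:id} gives $\|\hat\nabla f(x',y')-\hat\nabla f(x,y)\|\le2\kappa\Lambda\rho$. Since $y^*$ is $\kappa$-Lipschitz, $\nabla F$ is $4L$-Lipschitz. We also get $\|\hat\nabla f(x,y)-\nabla F(x)\|\le2\ea$. Together with $\|G^x(w)-\hat\nabla f(x,y)\|\le L_g\|v-v^*\|\le\ec$, this proves \eqref{eq:b1}.

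The function $g(x',\cdot)-g(x,\cdot)$ is $L_g\|x'-x\|$-Lipschitz, so Lemma \ref{lem:gap} gives \eqref{eq:b2}.

For \eqref{eq:b3}, let $H'=H(x',y')$ and $z=v-v^*$. Since $\|z\|\le5V$ and $\|z\|\le\|z\|_H/\sqrt\mu$,
\[
\|z\|_{H'}^2\le\|z\|_H^2+L_h\rho\|z\|^2\le\|z\|_H^2+\frac{5\Lambda\rho}{\sqrt\mu}\|z\|_H\le\Big(\|z\|_H+\frac{5\Lambda\rho}{2\sqrt\mu}\Big)^2 .
\]
Also $\|v^*-v^*(x',y')\|_{H'}=\|G^v(x',y',v^*)\|_{(H')^{-1}}\le\Lambda\rho/\sqrt\mu$. Apply the triangle inequality and multiply by $\kappa\sqrt\mu$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:solve}}
Let $y^\circ$ minimize $\psi_u$. Put $\Psi=\psi_u-\psi_u(y^\circ)$, $\Psi_0=\Psi(\tilde y)$ and $d_0=\tilde y-y^\circ$.

\textbf{Step 1: a fixed matrix.} Condition on $D$, which determines $\bar k$. By \eqref{eq:D}, $D\succeq\mu I$, so all sample functions are $\kappa$-smooth in $\|\cdot\|_D$. Define
\[
\gamma_i=\lambda i,\qquad A_i=\lambda i(i+1)/2,\qquad U_i=A_i\Psi(y_i)+\tfrac12\|z_i-y^\circ\|_D^2 .
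\]
Then $A_i\alpha_i=\gamma_i=A_i-A_{i-1}$, $\kappa\alpha_i\gamma_i\le1$ and $\gamma_i^2\le2\lambda A_i$. Let $\hat g_i$ be the gradient estimate in line 5. Its conditional mean is $g_i=\nabla\Psi(s_i)$, and $y_i=s_i-\alpha_i\gamma_iD^{-1}\hat g_i$. Write $\E_i$ for the expectation over the $i$-th batch. Smoothness, convexity and expansion of the square give, respectively,
\begin{align*}
A_i\E_i\Psi(y_i)&\le A_i\Psi(s_i)-\gamma_i^2\|g_i\|^2_{D^{-1}}+\tfrac12\gamma_i^2\E_i\|\hat g_i\|^2_{D^{-1}},\\
A_i\Psi(s_i)&\le A_{i-1}\Psi(y_{i-1})+\gamma_i\langle g_i,z_{i-1}-y^\circ\rangle,\\
\tfrac12\E_i\|z_i-y^\circ\|_D^2&=\tfrac12\|z_{i-1}-y^\circ\|_D^2-\gamma_i\langle g_i,z_{i-1}-y^\circ\rangle+\tfrac12\gamma_i^2\E_i\|\hat g_i\|^2_{D^{-1}}.
\end{align*}
Adding these and using \eqref{eq:coco} at $s_i$ and at $\tilde y$, we obtain
\[
\E_iU_i\le U_{i-1}+\gamma_i^2\E_i\|\hat g_i-g_i\|^2_{D^{-1}}\le U_{i-1}+\frac{8\lambda\kappa}{\bar k}A_i\big(\Psi(s_i)+\Psi_0\big).
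\]
A nonnegative $\kappa$-smooth function satisfies $\Psi(y+z)\le2\Psi(y)+\kappa\|z\|_D^2$. Apply this with $y=(1-\alpha_i)y_{i-1}+\alpha_iy^\circ$ and $z=\alpha_i(z_{i-1}-y^\circ)$. By convexity we get $A_i\Psi(s_i)\le2U_{i-1}$. Since $\lambda\kappa\le0.01$, unrolling gives $\E[U_{\bar k}\mid D]\le e^{0.16}(U_0+0.08A_{\bar k}\Psi_0)$. Hence
\begin{equation}\label{eq:fixedD}
\E[\Psi(y_{\bar k})\mid D]\le e^{0.16}\Big(\frac{\|d_0\|_D^2}{\lambda\bar k^2}+0.08\,\Psi_0\Big).
\end{equation}

\textbf{Step 2: averaging over the matrix.} Let $L_\psi=L_h$ in the call for $y$ and $L_\psi=0$ in the call for $v$, so that $\nabla^2\psi$ is $L_\psi$-Lipschitz. Put $\varrho=\min\{\kappa,1+L_\psi\|d_0\|/\mu\}$. Taylor's formula gives $\|d_0\|^2_{\nabla^2\psi(\tilde y)}\le2\Psi_0+L_\psi\|d_0\|^3$. The left side is also at most $L_g\|d_0\|^2$, and $\|d_0\|^2\le2\Psi_0/\mu$. The vector $d_0$ does not depend on the sample that defines $D$, so \eqref{eq:D} yields
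\[
\E\|d_0\|_D^2\le2\|d_0\|^2_{\nabla^2\psi(\tilde y)}\le4\varrho\Psi_0 .
\]
Next, $\nabla\Psi(\tilde y)=u$ and $D\preceq2L_gI$, so $\|d_0\|\le\|u\|/\mu\le\sqrt{2L_g}\,\nu/\mu$. In both calls the last argument of Solve is at least $L_\psi\sqrt{2L_g}/\mu^2$. Since also $k^2\ge\kappa$, we have $\bar k^2\ge k^2\varrho$ for every $D$. Finally $\lambda k^2\ge50$, and \eqref{eq:fixedD} gives
\[
\E\Psi(y_{\bar k})\le e^{0.16}(0.08+0.08)\Psi_0\le\Psi_0/4 .
\]
The second claim follows from $\nu^2\le\|u\|^2/\mu\le2L_g\Psi_0/\mu$. \qed

\subsection{Proofs of Lemma \ref{lem:run} and Theorem \ref{th:main}}
\begin{proof}[Proof of Lemma \ref{lem:run}]
Put $\epsilon_0=\epsilon/300$, so that $L\eta\le\epsilon_0$. Define a weighted Euclidean norm and the estimator error by
\[
\|z\|_\diamond^2=\|z^x\|^2+(\kappa\Lambda/\mu)^2\|z^y\|^2+\kappa^2\|z^v\|^2,\qquad\ee=\|u-G(w)\|_\diamond .
\]

\textbf{Step 1: the reset.} Since $H_S\succeq\mu I$ and $\theta\le16\mu V^2$, every state has $\|v\|\le4V$. If $\|v'\|_H^2>4\mu V^2$, then $\|v'-v^*\|_H\ge\|v^*\|_H$, and a reset does not increase $\ec$. Otherwise the tested quantity is an average of at least $b$ independent variables in $[0,4\kappa\mu V^2]$, and its mean is at most $4\mu V^2\le\theta/2$. By the Chernoff bound a reset then has probability at most $e^{-b/(3\kappa)}$. After a reset, $\ec\le\kappa C_f$. So line 7 increases $\rms(\ec)$ by at most $\kappa C_fe^{-b/(6\kappa)}\le\epsilon_0$.

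\textbf{Step 2: tracking.} Let $a_t$ and $c_t$ be $\rms(\ea)$ and $\rms(\ec)$ at the start of iteration $t$. Suppose that $\rms(\ee)\le\epsilon_0$ at all calls of Solve made so far. By Lemma \ref{lem:gap}, replacing $\psi$ by $\psi_u$ changes $\ea$ or $\ec$ by at most $\ee$. By Lemma \ref{lem:solve} and Minkowski's inequality, a call therefore turns a bound $X$ on the root mean square of its error into $\frac12(X+\epsilon_0)+\epsilon_0$.

After the move in $x$, \eqref{eq:b2} gives $\rms(\ea)\le a_t+\epsilon_0$. Hence
\[
a_{t+1}\le\tfrac12a_t+2\epsilon_0,\qquad\kappa\Lambda\rms(\|y'-y\|)\le a_t+\epsilon_0+a_{t+1}\le\tfrac32a_t+3\epsilon_0 .
\]
By \eqref{eq:b3}, $\rms(\ec)\le c_t+6a_t+16\epsilon_0$ up to the call for $v$. With Step 1, this gives $c_{t+1}\le\frac12c_t+3a_t+11\epsilon_0$. Thus $Z_t=c_t+12a_t$ satisfies
\[
Z_{t+1}\le\tfrac34Z_t+35\epsilon_0 .
\]
Initially $Z_{1-W}\le\kappa C_f+12L\Delta_y$. Since $W\ge C_1\iota$, we get $Z_t\le141\epsilon_0$ for $t\ge1$. At all intermediate states after the warm-up, $\rms(\ea)$ and $\rms(\ec)$ are at most $160\epsilon_0$.

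\textbf{Step 3: the estimator.} We prove $\rms(\ee)\le\epsilon_0$ by induction over the updates of $u$. By Assumption \ref{a4}, for $\|v\|\le4V$,
\begin{equation}\label{eq:refresh}
\E\|G_S(w)-G(w)\|_\diamond^2\le C\bar\sigma^2/|S| .
\end{equation}
Since $qb\ge C_1\bar\sigma^2/\epsilon^2$, this settles every Refresh, and so the whole warm-up.

Consider a later $\mathrm{Move}(w')$. Let $X$ be the difference of the one-sample versions of $G$ at $w'$ and $w$, and let primes denote values at $w'$.
\begin{itemize}
\item If $x$ moves, Assumption \ref{a2} gives $\|X\|_\diamond\le CL\eta\le C\epsilon_0$.
\item If $y$ moves, $\|X^x\|$ and $\kappa\|X^v\|$ are at most $4\kappa\Lambda\|y'-y\|\le4(\ea+\ea')$. By \eqref{eq:coco} at $y$ and $y'$, $(\kappa\Lambda/\mu)^2\,\bar\E\|X^y\|^2\le\kappa(\ea+\ea')^2$.
\item If $v$ moves, $X^y=0$ and $\|X^x\|\le\ec+\ec'$. By \eqref{eq:coco}, $\kappa^2\,\bar\E\|X^v\|^2\le\kappa(\ec+\ec')^2$.
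\end{itemize}
Both $w$ and $w'$ were computed from earlier values of $u$, so Step 2 applies to them by the induction hypothesis. The batch of the Move is fresh. Therefore the Move adds to $u-G(w)$ a martingale difference with second moment at most $C\kappa\epsilon_0^2/b$. At most $3q$ Moves follow a Refresh, so
\[
\E\,\ee^2\le\frac{C\bar\sigma^2}{qb}+\frac{C\kappa q}b\epsilon_0^2\le\epsilon_0^2
\]
for $C_1$ large enough, because $\kappa q/b\le2/C_1$. This closes the induction.

\textbf{Step 4: descent.} Let $\mathcal E_t=\|u^x-\nabla F(x_t)\|$ when $x_{t+1}$ is computed. By \eqref{eq:b1}, $\E\,\mathcal E_t\le\epsilon_0+Z_t\le142\epsilon_0$. Since $\nabla F$ is $4L$-Lipschitz,
\[
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\mathcal E_t+2L\eta^2 .
\]
Sum over $t$ and take $\Xi=\frac2T\sum_t\mathcal E_t+2L\eta$. Then $\E\,\Xi\le286\epsilon_0\le0.96\epsilon$.

\textbf{Step 5: cost.} A call of Solve takes $O(\bar k\chi+\bar k^2/(MK))$ rounds. This is always $O(\kappa^2\chi)$, because $\bar k\le k^2$. Also $qb=O(\iota(\kappa+\bar\sigma^2/\epsilon^2))$. So the warm-up, together with one more Refresh, costs $O(\iota^2r_0)$ rounds.

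After the warm-up, $\bar k=k$ in the call for $v$. In the call for $y$, Lemmas \ref{lem:gap} and \ref{lem:solve} give $\beta\nu\le2\sqrt2(\ea+\ee)/C_f$. This has mean $O(1)$, since $\epsilon\le C_f$. Hence $\E\bar k^2=O(\kappa)$. Spreading each Refresh over $q$ iterations, the expected cost of an iteration is $O(\sqrt\kappa\chi+b/(MK))=O(r_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:run}, $\E\|\nabla F(\hat x)\|\le\Delta/(T\eta)+0.96\epsilon\le\epsilon$. For the cost, use $T=O(1+L\Delta/\epsilon^2)$ and $r_1=O(\iota r_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:free}}\label{app:free}
The hypothesis on $R$ makes $N$ larger than any fixed absolute constant, and gives $n\le N$. We write $\poly(N)$ for a fixed power of $N$. Each step in $x$ takes at least one round, so all points $x,x^+,\tilde x$ lie within $N^{12}$ of $x_1$. Comparing the two bounds on the Hessians gives $(\mu_0/L_g)I\preceq B\preceq(\ell_0/\mu)I$. Thus norms in the given and the rescaled coordinates differ by at most a factor $\poly(N)$. Put $\epsilon_1=\epsilon/1000$.

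\textbf{The estimates $\hat g$ and $\hat d$.} Let $n_0=\lceil\log^2N\rceil$ and $s=\lfloor r/(15hn_0|\mathcal G|^5)\rfloor$. One \emph{repetition} draws and stores a batch $S$ of size $sMK$. If each client samples uniformly from its stored data, we obtain an empirical problem that satisfies Assumptions \ref{a1} and \ref{a2}. Let $y_S$ be its lower-level solution and $F_S(x)=f_S(x,y_S(x))$.

The repetition minimizes $g_S$ in $y$ at the three points $x,x^+,\tilde x$, starting from $y_1$. At $\tilde x$ and the computed $y$, it also minimizes the empirical quadratic in $v$, starting from $0$. Each minimization tries all settings of $(k,\lambda,\beta,\ell,j)$ occurring in $\Theta$. For each setting it makes $n_0$ successive calls of Solve, with $u$ the exact empirical gradient. A call that has not ended after $s$ rounds returns its input. Among the final points we keep the one with the smallest gradient norm in the given coordinates.

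The repetition reports $\|G^x_S\|$ at $\tilde x$ and the difference of the values of $f_S$ at $x$ and $x^+$, all at the computed minimizers. The numbers $\hat g$ and $\hat d$ are the medians over $h$ independent repetitions. The cost is at most $h(4|\mathcal G|^5(2n_0+1)+3)s\le r$ rounds.

\begin{lemma}\label{lem:val}
Given $x,x^+,\tilde x$, with probability at least $1-\delta/(2N)$,
\begin{equation}\label{eq:val}
\big|\hat g-\|\nabla F(\tilde x)\|\big|\le\epsilon_1,\qquad|\hat d-(F(x)-F(x^+))|\le\epsilon_1\|x^+-x\|+N^{-20}.
\end{equation}
\end{lemma}
\begin{proof}
We have $nhn_0|\mathcal G|^5=O(\log^{20}(2N/\delta))$. So the hypothesis on $R$ makes $s/r_0$ larger than any prescribed absolute constant.

We first bound the statistical error. Fix any point $z\in\R^d$ and let $w^*=(z,y^*(z),v^*)$, with $v^*=v^*(z,y^*(z))$. Then $G(w^*)=(\nabla F(z),0,0)$ and $\|y_S(z)-y^*(z)\|\le\|G_S^y(w^*)\|/\mu$. Apply \eqref{eq:id} to the empirical problem at $(z,y_S(z),v^*)$:
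\[
\|\nabla F_S(z)-\nabla F(z)\|\le\|G^x_S(w^*)-G^x(w^*)\|+\kappa\|G_S^v(w^*)\|+\frac{2\kappa\Lambda}\mu\|G_S^y(w^*)\| .
\]
By \eqref{eq:refresh}, the mean of the right side is at most $C\bar\sigma/\sqrt{sMK}\le\epsilon_1/20$. Use this at $\tilde x$, and integrate it along the segment from $x$ to $x^+$. By Markov's inequality, with probability at least $0.8$ the exact empirical quantities have errors at most $\epsilon_1/2$ and $\epsilon_1\|x^+-x\|/2$.

We next bound the numerical error. With probability at least $0.99$, $\nabla_yg_S$ and $\nabla_yf_S$ have norm at most $\poly(N)$ at $(x_1,y_1)$. By Assumptions \ref{a1} and \ref{a2}, all initial gaps are then at most $\poly(N)$. So are $\|\nabla_yf_S\|$ and $\|H_S^{-1}\nabla_yf_S\|$ near the empirical solutions. For an admissible setting no call is cut off, since a call costs $O(\kappa^2\chi)$ rounds. Lemma \ref{lem:solve} and Markov's inequality show that this setting ends with gradient norm at most $\poly(N)2^{-n_0}$ with probability at least $0.99$. By strong convexity, the point we keep is then within $\poly(N)2^{-n_0}$ of the minimizer. If this holds for all four minimizations, Assumption \ref{a2} shows that the two reported numbers are within $\poly(N)2^{-n_0}\le N^{-20}$ of the exact empirical quantities.

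A repetition therefore satisfies \eqref{eq:val} with probability at least $1-0.2-0.05=3/4$. By Hoeffding's inequality a majority of the repetitions do so, except with probability $e^{-h/8}\le\delta/(2N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
\textbf{A good setting.} At the start of every trial, $\|y_1-y^*(x)\|\le\poly(N)$. So one value $\iota=O(\log N)$ serves for all trials at accuracy $\epsilon_1$. The range conditions give $\kappa\le N^2$, $N^{-1}\le\Lambda\le2N^3$ and $\bar\sigma\le4N^7$. It follows that all admissible intervals lie in $[N^{-11},N^{11}]$, and each contains a power of two. Fix such admissible values. Let $T$ be the largest power of two for which the cost bound of Lemma \ref{lem:run} is at most $r/12$. The hypothesis on $R$ ensures that $T\ge1$ and $T=\Omega(r/r_1)$. Call this setting \emph{good}.

Call a trial of the good setting a \emph{success} if it ends in time and
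\begin{equation}\label{eq:succ}
F(x)-F(x^+)\ge T\eta\big(\|\nabla F(\tilde x)\|/12-12\epsilon_1\big).
\end{equation}
Apply Markov's inequality, for the run without a cutoff, to the cost, to $\Xi$ and to the uniformly drawn output. This shows that a success has conditional probability at least $3/4$, given the past. Hence $3^{\#\text{failures}-\#\text{successes}}$ is a supermartingale. By Ville's inequality, with probability at least $1-3^{-h}\ge1-\delta/2$ the failures never exceed the successes by more than $h$. With probability at least $1-\delta$, this event holds and \eqref{eq:val} holds in all trials. We work on this event.

If some trial has $\hat g\le\epsilon/2$, then $\|\nabla F(\hat x)\|\le\epsilon/2+\epsilon_1\le\epsilon$. Suppose instead that $\hat g>\epsilon/2$ in all trials.

\textbf{Scores.} In an accepted trial, $\epsilon_1\|x^+-x\|\le24\epsilon_1\hat d/\hat g\le\hat d/2$. So $F$ decreases by at least $\hat d/2-N^{-20}$. The appended scores are nonnegative, and their sum is at most $2(\Delta+nN^{-20})\le4\Delta$.

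In a success, use \eqref{eq:val}, \eqref{eq:succ}, $\|x^+-x\|\le T\eta$ and $N^{-20}\le\eta\epsilon_1$ to get
\[
\hat d\ge T\eta(\hat g/12-15\epsilon_1)\ge T\eta\hat g/24 .
\]
So the trial is accepted, with a score of at least $\gamma:=T\eta\epsilon/48$.

\textbf{Counting.} Call an appended score \emph{high} if it is at least $\gamma$, and \emph{low} otherwise. There are at most $4\Delta/\gamma$ high scores. A setting has priority at least $\gamma$ exactly when its low scores outnumber its high scores by at most $h$. This always holds for the good setting. It therefore holds for every setting at the moment it is chosen. At the end, each setting has at most $h+1$ more low scores than high scores. Thus $n\le8\Delta/\gamma+|\Theta|(h+1)$, that is, $n\le16\Delta/\gamma$. This gives $nT=O(L\Delta/\epsilon^2)$. But $nT=\Omega(R/r_1)$, which contradicts the hypothesis on $R$ when $C$ is large.
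\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Here we work in the given coordinates and start at the origin. We use the following result of Carmon et al.\ \cite[Lemmas 1--3]{carmon}. There is a smooth $\phi:\R^2\to\R$ with bounded first and second derivatives such that $\phi(z,z')=0$ whenever $|z|\le1/2$. Moreover, for every $T$, the function $\bar F(z)=\sum_{i=1}^T\phi(z_{i-1},z_i)$, with $z_0:=1$, satisfies $\bar F(0)-\inf\bar F\le12T$, and $\|\nabla\bar F(z)\|>1$ whenever $z_T=0$.

\textbf{One block.} Put $s=3\lfloor\sqrt\kappa/9\rfloor$, $t=\lfloor\sqrt{\kappa_0/\kappa}\rfloor$ and $n=st$. Cut a path on $n$ nodes into $s$ segments of $t$ nodes. Call the $s-1$ edges between segments \emph{bridges}. Let $Q$ be the Laplacian of all other edges. Let $Q_m$ be the Laplacian of the bridges whose index has the parity of $m$. Define
\[
B_0=n^{-2}I+Q,\qquad H_m=B_0+\tfrac2tQ_m .
\]
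Then $n^{-2}I\preceq H_m\preceq9I$, so the Euclidean condition number is at most $9n^2\le\kappa_0$.

Let $z$ be supported on one segment and let $l$ be a node of it. Comparing $z_l$ with the mean of $z$ on the segment gives $z_l^2\le\frac2t\|z\|^2+2t\,z^\top Qz\le2ts^2\|z\|_{B_0}^2$. The bridges of one client touch each segment at most once. Hence $\frac2tQ_m\preceq8s^2B_0$, and $B_0\preceq H_m\preceq\kappa B_0$.

The average $\bar H$ of the $H_m$ is $n^{-2}I$ plus the Laplacian of a weighted path. The reciprocal weights $\rho_i$ of its edges equal $1$ or $t$, and they sum to at most $2n$. We claim that every entry of $\bar H^{-1}$ is at least $n/e^2$. Let $\bar Hz=e_l$. For $l\le i<n$, summing the equations of the nodes beyond $i$ gives
\[
z_i-z_{i+1}=\rho_in^{-2}\sum_{i'>i}z_{i'} .
\]
By induction from the end of the path, $z_n,\dots,z_l$ have a common sign, and $|z_{i+1}|\le|z_i|\le(1+\rho_i/n)|z_{i+1}|$. The same holds on the other side of $l$. Summing all equations gives $\sum_iz_i=n^2$. So $z_l\ge n$ and $z_i\ge e^{-2}z_l$ for all $i$, as claimed.

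Let $a$ and $a'$ be $\sqrt{3/n^3}$ times the indicator vectors of the first and the last third of the path. Their $B_0^{-1}$-norms are at most $1$. By the claim, $\langle a,\bar H^{-1}a\rangle$ and $\langle a',\bar H^{-1}a\rangle$ are at least $1/(3e^2)$. Hence the linear forms
\[
\alpha(z)=\frac{\langle a,z\rangle}{\langle a,\bar H^{-1}a\rangle},\qquad\alpha'(z)=\frac{\langle a',z\rangle}{\langle a',\bar H^{-1}a\rangle}
\]
are $3e^2$-Lipschitz in $\|\cdot\|_{B_0}$.

\textbf{The instance.} Let $x\in\R^T$, let $y$ consist of blocks $y_1,\dots,y_T\in\R^n$, and let $B$ be block diagonal with blocks $B_0$. Define
\[
g^m(x,y)=\sum_{i=1}^T\Big(\tfrac12y_i^\top H_my_i-\kappa x_i\langle a,y_i\rangle\Big),\qquad f^m(x,y)=c_0L_f\tau^2\sum_{i=1}^T\phi\Big(\frac{\alpha'(y_{i-1})}\tau,\frac{\alpha(y_i)}\tau\Big),
\]
where $\alpha'(y_0):=\tau$. Each block occurs in at most two terms of $f^m$. So for a small absolute constant $c_0$, Assumptions \ref{a1}--\ref{a4} hold for this $B$ with the stated constants. We have $y_i^*(x)=\kappa x_i\bar H^{-1}a$, and therefore $F(x)=c_0L_f\tau^2\bar F(\kappa x/\tau)$. Choose
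\[
\tau=\frac{\epsilon}{c_0L_f\kappa},\qquad T=\Big\lfloor\frac{c_0L\Delta}{12\epsilon^2}\Big\rfloor\ge2 .
\]
Then $F(0)-\inf F\le\Delta$, and $\|\nabla F(x)\|>\epsilon$ whenever $x_T=0$.

\textbf{Counting rounds.} Order the coordinates as $x_1,y_1,x_2,y_2,\dots$, with each block in path order. Call the nodes $n/3+1,\dots,2n/3+1$ of each block \emph{critical}. The \emph{frontier} of a client is the first critical node such that the client knows neither it nor any later coordinate.

Suppose the frontier is node $l+1$ of block $i$. Then every query of this client has $\alpha'(y_i)=0$, and all terms of $f^m$ with index above $i$ have zero gradient. The answer is zero on all coordinates after the frontier. It can be nonzero at the frontier only if $H_m$ contains the edge $(l,l+1)$. Thus one call advances a frontier by at most one critical node, and a client's own calls never take it across a bridge that it does not own.

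Before $x_T$ can be nonzero, some frontier must pass all critical nodes of the first $T-1$ blocks. The most advanced frontier gains at most $K$ critical nodes per round, so at least $(T-1)n/(3K)$ rounds are needed. In each of these blocks it also crosses $s/3+1$ bridges with alternating owners, and two consecutive ones cannot be first crossed in the same round. So at least $(T-1)s/3$ rounds are needed. Since $s=\Omega(\sqrt\kappa)$ and $n=\Omega(\sqrt{\kappa_0})$, the theorem follows. \qed

\end{document}
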